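# Maximum Total Correntropy Adaptive Filtering with White Gaussian Data Needs Five Taps for a Steady State and Seven for a Finite Mean Square Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum total correntropy (MTC) algorithm and its wide-kernel limit, gradient-descent total least squares (GD-TLS), are adaptive filters for systems with noisy input and output. Their steady-state mean square deviation (MSD) has been computed by linearization, which takes for granted that a steady state exists. In this paper we test that premise on the exact recursion with i.i.d. data. For white Gaussian input, Gaussian noises and a nonzero system, the answer depends only on the filter length $L$, whatever the step size, kernel width and noise level. The weights diverge almost surely if $L=1$, are null recurrent if $2\le L\le4$, and have a stationary distribution if $L\ge5$. The steady-state MSD is finite exactly when $L\ge7$, and then the linearized formula is correct to first order in the step size. For $L\le6$ we find the order of growth of the time-averaged MSD. Further, we prove almost sure divergence at every length and step size in two cases: Gaussian data with a generic input covariance, and finite-width MTC with white Gaussian input and independent Gaussian-mixture impulses on the taps. These are long-run results, compatible with long plateaus in simulations.

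*Keywords:* adaptive filtering, maximum total correntropy, total least squares, steady state, recurrence

## 1. Introduction

When the regressor of an adaptive filter is measured with noise, least squares gives biased weights. The errors-in-variables (EIV) model describes this situation, and total least squares (TLS) is the classical remedy [1]. Its stochastic gradient version, GD-TLS, was analyzed by Arablouei et al. [2]. To cope with impulses, Wang et al. [3] combined TLS with correntropy [4] and obtained the MTC algorithm. Diffusion [5] and subband [6] algorithms of the same type followed.

The performance analyses in [2, 3, 5, 6] are local. The recursion is linearized at the true weight vector, and the limit of the linear recursion is reported as the steady-state MSD. However, the total cost is bounded in the weights and flattens at infinity, so nothing obviously brings back a filter that has wandered far away. This raises a basic question: does the MTC algorithm have a steady state at all?

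The closest work known to us is of two kinds. For deterministic mean flows, it is known that the TLS gradient rule [7] and a related anti-Hebbian rule [8] escape to infinity from some initial weights. This does not settle the fate of the noisy recursion. In probability theory, Herzog and Mattingly [9] showed that additive noise stabilizes the explosive planar flows $\dot z=z^{n+1}$, and that the invariant law has moments exactly of the orders below $2n$. The mechanism here is of the same kind: an unstable ray leads to infinity, and the noise pushes the state off it. Their theorem does not apply, since our recursion is discrete, lives in any dimension, and has drift and noise that both vanish at infinity. They predict the tail formally from the adjoint equation and prove it with Lyapunov functions. We use the adjoint operator in the proof itself.

In this paper we answer the question for i.i.d. data. Our contributions are the following.

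i) For white Gaussian input, Gaussian noises and a nonzero system, we prove the classification in Table 1, for every step size and kernel width. The four-tap Gaussian experiment of [3] is the critical null recurrent case.

ii) In the same model with $L\ge7$, we prove that the small-step MSD formula of [3] is asymptotically exact.

iii) We give a criterion for almost sure divergence. For Gaussian input, it covers a generic covariance in Gaussian noise, and finite-width MTC with white input under tap-wise impulses. In the latter case GD-TLS still has a finite steady-state MSD when $L\ge7$.

**Table 1.** White Gaussian input, Gaussian noises, nonzero system.

| $L$ | Long-run behaviour | Order of the MSD averaged over $n$ steps |
|---|---|---|
| 1 | almost sure divergence | $n^{2/3}$ |
| 2, 3 | null recurrent, no steady state | $n^{2/3}$ |
| 4 | null recurrent, no steady state | $n^{2/3}/\log n$ |
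| 5 | steady state, infinite MSD | $n^{1/3}$ |
| 6 | steady state, infinite MSD | $\log n$ |
| $\ge7$ | steady state, finite MSD | $1$ |

Section 2 recalls the algorithm, and Section 3 describes its update far from the origin. Section 4 contains the stability analysis, which Section 5 applies to standard simulation settings. Section 6 concludes.

## 2. Brief review of MTC adaptive filtering

In the EIV model with unknown $h\in\mathbb R^L$, one observes

$$\tilde x=x+u,\qquad \tilde y=h^Tx+v .$$

Fix a step size $\mu>0$, a kernel width $\sigma\in(0,\infty]$ and a noise ratio parameter $\beta>0$. For a weight vector $w$, put

$$r=\sqrt{\beta+\|w\|^2},\quad z=\begin{bmatrix}\tilde y/\sqrt\beta\\ \tilde x\end{bmatrix},\quad a=\frac1r\begin{bmatrix}\sqrt\beta\\-w\end{bmatrix},\quad \epsilon=a^Tz,\quad \zeta=\tilde x+\frac{\epsilon w}r .$$

Let $\psi(t)=te^{-t^2/2\sigma^2}$ and $\ell(t)=\int_0^t\psi$. The MTC update [3, Eq. (15)] is

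$$w_{n+1}=w_n+\Delta(w_n,z_n),\qquad \Delta=-\mu\nabla_w\ell(\epsilon)=\frac\mu r\,\psi(\epsilon)\,\zeta. \tag{1}$$

The choice $\sigma=\infty$ gives GD-TLS. The initial vector $w_0$ is arbitrary and fixed. We write $J(w)=E\ell(\epsilon)$, $b(w)=E\Delta=-\mu\nabla J$ and $r_n=r(w_n)$, and assume the following throughout.

**A1** The vectors $z_n$ are i.i.d.

**A2** They have a continuous positive density $f(z)\le Ce^{-c\|z\|^2}$.

**Remark 1.** A1 is the independence assumption also used in [3]. A2 holds when $x$ is sub-Gaussian and the noises, independent of $x$ and of each other, are nondegenerate Gaussians or finite mixtures of them. By the *white Gaussian model* we mean independent $x\sim N(0,\rho I)$, $u\sim N(0,\sigma_i^2I)$ and $v\sim N(0,\sigma_o^2)$, with positive variances, $\beta=\sigma_o^2/\sigma_i^2$ and $h\neq0$.

Under A1, $w_n$ is a Markov chain, and a *steady state* means a stationary probability distribution. For a closed ball $K$, define

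$$\tau=\min\{n\ge1:w_n\in K\},\qquad \Gamma_w(A)=E_w\sum_{0\le n<\tau}1_A(w_n).$$

Section 3.2 shows that the transition density is bounded below on compact sets. For such chains we use two facts from [10, Chs. 9, 10, 13 and Theorem 14.0.1].

**M1** If $\Pr_w(\tau<\infty)=1$ for all $w$, the chain is Harris recurrent. It has an invariant measure $\pi$, unique up to scale and finite on balls, and $\pi=\int_K\pi(dw)\Gamma_w$ for every closed ball $K$. If $\pi$ is finite, we normalize it, and the law of $w_n$ converges to $\pi$ in total variation. Otherwise the chain is null recurrent and has no steady state.

**M2** If moreover $\Gamma_w(r^2)$ is finite everywhere and bounded on $K$, then $E\phi(w_n)\to\pi(\phi)$ whenever $|\phi|\le Cr^2$.

## 3. Weight Update Far from the Origin

Below, $c$ and $C$ denote positive constants, and $\asymp$ means equality up to such factors. In this section they are uniform over $\mu$ in any bounded interval. Relations between densities hold almost everywhere. We write $g\in\mathcal S^m$ if $g$ is smooth and $|\partial^\alpha g|\le C_\alpha r^{m-|\alpha|}$ for all $\alpha$. We often use the inequality $r(w+y)^m\le Cr(w)^m(1+\|y\|)^{|m|}$, valid for real $m$.

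### 3.1. Size of one step

The vector $\zeta$ consists of the last $L$ entries of $z-\epsilon a$, which is orthogonal to $a$. Hence $\epsilon^2+\|\zeta\|^2\le\|z\|^2$ and $|w^T\zeta|\le\sqrt\beta\|z\|$. Since $a\in\mathcal S^0$ and $\psi',\psi''$ are bounded,

$$\|\Delta\|\le\frac{\mu\|z\|^2}{r},\qquad \|\partial_w^\alpha\Delta\|\le \frac{C\mu(1+\|z\|)^3}{r^{1+|\alpha|}}\quad(|\alpha|\le2). \tag{2}$$

One step changes $r^2$ by $2w^T\Delta+\|\Delta\|^2=O((1+\|z\|)^4/r)$. Therefore

$$|r_{n+1}^3-r_n^3|\le Z_n:=C(1+\|z_n\|)^6. \tag{3}$$

The $Z_n$ are i.i.d. with all moments finite, so $Er_j^6\le Cn^2$ for $j\le n$. For $C_1$ large enough, the Chebyshev and Hölder inequalities then give

$$\Pr(r_j>C_1n^{1/3})\le C/n,\qquad E[r_j^2;\,r_j>C_1n^{1/3}]\le C\qquad(j\le n). \tag{4}$$

Let $Pg(w)=Eg(w+\Delta)$. For $g\in\mathcal S^m$, Taylor's formula and (2) give

$$Pg-g=b^T\nabla g+O(r^{m-4}),\qquad E|g(w+\Delta)-g(w)|^2=O(r^{2m-4}). \tag{5}$$

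### 3.2. Transition density

The linear map $z\mapsto(\epsilon,\zeta)$ has determinant $\sqrt\beta/r$. So the chain has the transition density

$$k(w,w')=\frac r{\sqrt\beta}\int\Big(\frac r{\mu|\psi(\epsilon)|}\Big)^Lf(z)\,d\epsilon ,$$

where $r=r(w)$ and $z$ is determined by $\epsilon$ and $\zeta=r(w'-w)/(\mu\psi(\epsilon))$.

Let $k^\circ$ be the part of this integral over $\epsilon\in[1,2]$. It is continuous and positive, so $k$ is bounded below on compact sets. Let $k_T$ be the part over $\|z\|>T$. From A2, $\|z\|^2\ge\epsilon^2+\|\zeta\|^2$ and $r\ge\sqrt\beta$, we get

$$k^\circ\le C\mu^{-L}r^{L+1}e^{-c\|w'-w\|^2},\qquad k_T\le Ce^{-cT^2}r^{L+1}\kappa(w'-w), \tag{6}$$

where

$$\kappa(y)=\int(\mu|\psi(\epsilon)|)^{-L}\exp\Big(-c\epsilon^2-\frac{c\|y\|^2}{\mu^2\psi(\epsilon)^2}\Big)d\epsilon .$$

Integrating in $y$ first shows that $\int(1+\|y\|)^N\kappa(y)\,dy\le C_N$ for every $N$.

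Densities evolve under $P^*p(w')=\int p(w)k(w,w')\,dw$. For every $p\in\mathcal S^m$, Appendix A proves the expansion

$$P^*p=p-\operatorname{div}(pb)+O(\mu^2r^{m-4}). \tag{7}$$

### 3.3. Cost at infinity

Let $\theta=w/\|w\|$. Then $J(w)=H(1/\|w\|,\theta)$, where

$$H(s,\theta)=E\,\ell\big((s\tilde y-\theta^T\tilde x)/\sqrt{1+\beta s^2}\big)$$

is smooth. Expanding at $s=0$ gives, for $\|w\|\ge1$,

$$J(w)=F(\theta)+\frac{\gamma(\theta)}{\|w\|}+\mathcal S^{-2},\qquad F(\theta)=E\ell(\theta^T\tilde x),\quad \gamma(\theta)=-E[\tilde y\,\psi(\theta^T\tilde x)]. \tag{8}$$

The function $F$ is even and $\gamma$ is odd. We consider two conditions.

**(D)** $F$ is constant, and $\gamma(\theta)=-d^T\theta$ for some $d\ne0$.

**(T)** $F$ has a strict local minimum $\theta^*$ on the unit sphere which is an isolated critical point and satisfies $\gamma(\theta^*)\ne0$.

For $L=1$ both points of the sphere count as such minima, so (D) implies (T).

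Suppose that $x\sim N(0,R)$, that the entries $u_j$ are independent centered Gaussians given their possibly random variances $W_j$, and that $v$ is centered, with $x,u,v$ independent. Put

$$\Phi(s)=E\ell(N(0,s))=\sigma^2\big(1-(1+s/\sigma^2)^{-1/2}\big),$$

which is $s/2$ when $\sigma=\infty$. Gaussian integration by parts gives

$$F(\theta)=E\Phi(s_\theta),\qquad \gamma(\theta)=-2h^TR\theta\;E\Phi'(s_\theta),\qquad s_\theta=\theta^TR\theta+\sum_j\theta_j^2W_j. \tag{9}$$

In particular, the white Gaussian model satisfies (D) with $d=2\rho\Phi'(\rho+\sigma_i^2)h$.

## 4. Global Stability Analysis

In Sections 4.1–4.3 we assume (D) and $L\ge2$. Then (8) shows that the mean update is asymptotically a dipole field:

$$b=\mu\nabla V+\mathcal S^{-3},\qquad V=\frac{d^Tw}{\|w\|^2},\qquad \nabla V=\frac{d-2(d^T\theta)\theta}{\|w\|^2}.$$

Let $p_0=\|w\|^{4-2L}$. The Laplacian of $V$ is $(4-2L)d^T\theta/\|w\|^3$, and $\theta^T\nabla V=-d^T\theta/\|w\|^2$. Hence $\operatorname{div}(p_0\nabla V)=0$.

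Extend these functions smoothly into the unit ball, keeping $p_0$ positive. For $g\in\mathcal S^m$ and $\|w\|\ge1$, (7) becomes

$$P^*(p_0g)-p_0g=-\mu p_0\nabla V^T\nabla g+O(r^{m-2L}). \tag{10}$$

We will compare the occupation density of the chain with $p_0$ from both sides.

**Remark 2.** The flow lines of $\nabla V$ are circular loops, except along the axis, where the ray in the direction $-d$ runs to infinity. Heuristically, an excursion reaches radius $t$ with probability of order $t^{1-L}$ and then lasts about $t^3$ steps. The product $t^{4-L}$ explains the thresholds. The proofs do not rely on this picture.

### 4.1. Recurrence

We first bound $\Gamma_w$ from above. Suppose that $K$ is a closed ball and that a function $p\asymp r^{4-2L}$ satisfies, for some $\lambda>0$,

$$P^*p\le p-\lambda r^{-2L}\quad\text{outside }K. \tag{11}$$

Write $Q^*g=1_{K^c}P^*g$. If $0\le\nu\le\lambda r^{-2L}$, induction on the number of terms gives

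$$\sum_{j\ge0}(Q^*)^j(1_{K^c}\nu)\le p. \tag{12}$$

To apply this to a chain started at a point $w$, let $\tau'$ be the first $n\ge0$ with $\epsilon_n\in[1,2]$. By A2 and compactness of the sphere, each step has this property with conditional probability at least $c$. Thus $\Pr(\tau'\ge n)\le(1-c)^n$.

Let $\Lambda_w$ be the expected occupation measure of $w_0,\dots,w_{\tau'}$. Since $r_n\le r_0+C\sum_{j<n}\|z_j\|^2$, the Cauchy–Schwarz inequality gives $\Lambda_w(r^N)\le C_Nr(w)^N$ for every $N\ge0$. By (6), the density of $w_{\tau'+1}$ at $w'$ is

$$\int\Lambda_w(dy)\,k^\circ(y,w')\le C\mu^{-L}r(w)^{3L+1}r(w')^{-2L}.$$

Splitting the excursion at time $\tau'+1$ and using (12), we obtain

$$\Gamma_w(dw')\le\Lambda_w(dw')+C\lambda^{-1}\mu^{-L}r(w)^{3L+1}p(w')\,dw'. \tag{13}$$

The constants here are uniform for $\mu$ in a bounded interval.

To construct $p$, take $p=p_0g$, where $g$ is smooth with values in $[1/2,3/2]$ and equals $1+MV$ for large $\|w\|$. Apply (10) to $1\in\mathcal S^0$ and to $g-1\in\mathcal S^{-1}$. Since $\|\nabla V\|=\|d\|/\|w\|^2$, for large $\|w\|$ we get

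$$P^*p-p\le(C-\mu M\|d\|^2)\|w\|^{-2L}+C_Mr^{-2L-1},$$

with $C$ independent of $M$. Choose $M$ large and then $t_0$ large. This gives (11) with $\lambda=1$ and $K=\{\|w\|\le t_0\}$. We are free to enlarge $t_0$ later.

By (13), $\Gamma_w$ is finite on bounded sets. So $r_n\to\infty$ almost surely on $\{\tau=\infty\}$. On that event, (3) gives

$$t^3-r_0^3\le\sum_{n<\tau}Z_n1\{r_n<t\}\qquad(t>r_0).$$

The variable $Z_n$ is independent of $w_0,\dots,w_n$. Taking expectations and using (13) with $L\ge2$,

$$(t^3-r_0^3)\Pr\nolimits_w(\tau=\infty)\le C\,\Gamma_w(\{r<t\})\le C_wt^2 .$$

Letting $t\to\infty$ shows that $\Pr_w(\tau=\infty)=0$ for every $w$. Thus the chain is Harris recurrent.

### 4.2. Existence of a steady state

Next we prove a matching lower bound, which also records how quickly large weights are reached. Let $\chi=-d^T\theta/\|d\|$. Direct calculation gives

$$\nabla V^T\nabla\chi=-\frac{\|d\|(1-\chi^2)}{\|w\|^3}\le0,\qquad \nabla V^T\nabla\|w\|^3=3\|d\|\chi .$$

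Put $B=4/(3\mu\|d\|)$. For $n\ge1$ and $0\le j\le n$, define

$$g_j=\chi-\frac12-M'V-\frac{B\|w\|^3+n-j}{n},$$

again with fixed smooth extensions into the unit ball. The constant $M'$ is chosen below, and $t_0$ will be so large that $|M'V|\le1/4$ outside $K$. In particular $g_0<0$ outside $K$.

Consider a point outside $K$ where $g_{j+1}>0$. There $\chi>1/4$ and $B\|w\|^3/n<1$. Apply (10) to each term of $g_j$. The error from the cubic term is $O(r^{3-2L}/n)=O(r^{-2L})$, so

$$P^*(p_0g_j)-p_0g_j\ge\frac{3\mu B\|d\|\chi}{n}\,p_0+(\mu M'\|d\|^2-C)\|w\|^{-2L}-C_{M'}r^{-2L-1}.$$

The constants do not depend on $j$ or $n$, and $C$ does not depend on $M'$. For $M'$ large and then $t_0$ large, the right side is at least $p_0/n$. Hence $P^*(p_0g_j)\ge p_0g_{j+1}$ at every such point.

Let $q_j=1_{K^c}(p_0g_j)_+$. Then $q_0=0$, and $p_0g_j\le q_j+C1_K$ everywhere. It follows that $q_{j+1}\le Q^*(q_j+C1_K)$, and therefore $q_n\le C\sum_{j=1}^n(Q^*)^j1_K$.

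Where $\chi\ge3/4$ and $B\|w\|^3\le n/8$, we have $V<0$ and $g_n\ge1/8$. Thus

$$\sum_{j=1}^n(Q^*)^j1_K\ge c\|w\|^{4-2L}\qquad\text{if }\chi\ge\tfrac34\text{ and }t_0<\|w\|\le\Big(\frac n{8B}\Big)^{1/3}. \tag{14}$$

The measure $\pi$ has a density bounded below on $K$, because it is invariant and $k\ge c$ on $K\times K$. By M1, it therefore dominates a fixed multiple of the left side of (14) for every $n$. M1 and (13) give the upper bound. Together,

$$\pi\{t<\|w\|\le2t\}\asymp t^{4-L}\qquad(t\ge t_0). \tag{15}$$

Summing over dyadic $t$ proves the following.

**Theorem 1.** *Assume A1, A2, (D) and $L\ge2$. For all $\mu>0$ and $\sigma\in(0,\infty]$, the recursion (1) is Harris recurrent and its invariant measure satisfies (15). It is null recurrent for $L=2,3,4$. For $L\ge5$ it has a unique steady state, and the moment of order $s>0$ of that distribution is finite if and only if $s<L-4$.*

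### 4.3. Mean square behaviour

Let $U_n$ be the expected occupation measure of $w_1,\dots,w_n$, and let $N_n=U_n(K)\ge N_1>0$. Define

$$m_s(n)=\int_1^{n^{1/3}}t^{s+3-L}\,dt .$$

Changing $n$ by a constant factor changes $m_s(n)$ by at most a constant factor, for large $n$.

Decomposing each path at its last visit to $K$ gives $U_n\le\Gamma_{w_0}+\int_KU_n(dw)\Gamma_w$. Use (13) on $\{r\le C_1n^{1/3}\}$ and (4) on its complement. For large $n$ this yields

$$n=U_n(1)\le CN_nm_0(n)+C,\qquad U_n(r^2)\le CN_nm_2(n)+Cn. \tag{16}$$

Conversely, $U_{n+1}$ has density at least $cN_n$ on $K$. The same decomposition shows that $U_{2n+1}$ has density at least $cN_n\sum_{j=1}^n(Q^*)^j1_K$. By (14), for large $n$,

$$2n+1\ge cN_nm_0(n),\qquad U_{2n+1}(\|w-h\|^2)\ge cN_nm_2(n). \tag{17}$$

The first inequalities in (16) and (17) give $N_n\asymp n/m_0(n)$. Since $m_2\ge m_0$, the second ones give

$$\frac1n\sum_{j=1}^nE\|w_j-h\|^2\asymp\frac{m_2(n)}{m_0(n)}. \tag{18}$$

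For $L\ge7$, the function $r^2p$ is integrable, so (13) verifies M2. For $L=5,6$, convergence in total variation and $\pi(r^2)=\infty$ force the MSD to tend to infinity. Evaluating (18), we reach the following conclusion.

**Theorem 2.** *Under the assumptions of Theorem 1, and from every initial vector, the time-averaged MSD has order $n^{2/3}$ for $L=2,3$, order $n^{2/3}/\log n$ for $L=4$, order $n^{1/3}$ for $L=5$, and order $\log n$ for $L=6$. For $L\ge7$, $E\|w_n-h\|^2$ converges to the finite limit $\pi(\|w-h\|^2)$.*

### 4.4. Steady state MSD under small step-size

Now take the white Gaussian model with $L\ge7$, and let $\mu\to0$. Constants in this subsection do not depend on $\mu$. Write $\tilde w=w-h$.

Here $J=\Phi(\sigma_i^2+\rho\|\tilde w\|^2/r^2)$. Let $\varphi$ be $2\Phi'$ evaluated at the same argument. It lies in $\mathcal S^0$ and is bounded below by a positive constant. Differentiation gives

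$$b=-\frac{\mu\rho\varphi}{r^4}\big(r^2\tilde w-\|\tilde w\|^2w\big),\qquad \tilde w^Tb=-\mu\alpha\|\tilde w\|^2,\qquad \alpha=\frac{\rho\varphi\,(\beta+h^Tw)}{r^4}. \tag{19}$$

Fix $\delta>0$ so small that $\alpha>0$ on $\{\|\tilde w\|\le2\delta\}$, and now let $K=\{\|\tilde w\|\le\delta\}$. Let $p$ be smooth and positive, and equal to $r^4\|\tilde w\|^{-2L}/\varphi$ outside $K$. There, (19) gives the exact identity

$$\operatorname{div}(pb)=\mu\rho L(\beta+\|h\|^2)\|\tilde w\|^{-2L}.$$

By (7), inequality (11) holds with $\lambda=c\mu$ for small $\mu$. Since $L\ge7$, (13) yields

$$\Gamma_w(r^2)\le C\mu^{-L-1}r(w)^{3L+1}. \tag{20}$$

We next show that long excursions are rare. In the annulus $\delta<\|\tilde w\|\le2\delta$, the increment $X$ of $\|\tilde w\|$ satisfies

$$|X|\le C\mu\|z\|^2,\qquad X\le\frac{\tilde w^T\Delta}{\|\tilde w\|}+\frac{\|\Delta\|^2}{2\delta}.$$

By (19) and A2, $Ee^{X/\sqrt\mu}\le1-c\sqrt\mu+C\mu\le1$ for small $\mu$.

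Start in $K$, and let $\tau^*$ be the first $n\ge1$ at which the chain is not in the annulus. The first step multiplies the mean of $e^{\|\tilde w\|/\sqrt\mu}$ by at most 2. After that, this quantity is a supermartingale up to $\tau^*$. Hence $Ee^{\|\tilde w_{\tau^*}\|/\sqrt\mu}\le2e^{\delta/\sqrt\mu}$. Since $r^{3L+1}\le Ce^{\|\tilde w\|/(4\sqrt\mu)}$, we get

$$E\big[r_{\tau^*}^{3L+1};\ \|\tilde w_{\tau^*}\|>2\delta\big]\le Ce^{-\delta/(2\sqrt\mu)}. \tag{21}$$

Combining M1, the strong Markov property at $\tau^*$, (20) and (21),

$$\pi\big(r^2;\ \|\tilde w\|>2\delta\big)\le C\mu^{-L-1}e^{-\delta/(2\sqrt\mu)}=o(\mu). \tag{22}$$

Write $E\|\Delta\|^2=\mu^2D(w)$. The functions $D$ and $\alpha$ are bounded, continuous and independent of $\mu$. Since $\pi(r^2)<\infty$, stationarity of $E\|\tilde w_n\|^2$ gives

$$2\pi(\alpha\|\tilde w\|^2)=\mu\,\pi(D).$$

By (22), which holds for every small $\delta$, it follows that $\pi(\|\tilde w\|^2)/\mu\to D(h)/(2\alpha(h))$.

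At $w=h$, the vector $a$ is an eigenvector of the covariance of $z$ with eigenvalue $\sigma_i^2$. So $\epsilon$ and $\zeta$ are independent, and

$$E\psi(\epsilon)^2=\sigma_i^2\Big(1+\frac{2\sigma_i^2}{\sigma^2}\Big)^{-3/2},\qquad E\|\zeta\|^2=L(\rho+\sigma_i^2)-\frac{\sigma_i^2\|h\|^2}{\beta+\|h\|^2}.$$

Also $\varphi(h)=(1+\sigma_i^2/\sigma^2)^{-3/2}$. Substitution gives the small-step value predicted in [3].

**Theorem 3.** *In the white Gaussian model with $L\ge7$,*

$$\lim_{\mu\to0}\frac1\mu\lim_{n\to\infty}E\|w_n-h\|^2=\frac{\sigma_i^2}{2\rho}\left(\frac{1+\sigma_i^2/\sigma^2}{1+2\sigma_i^2/\sigma^2}\right)^{3/2}\left(L(\rho+\sigma_i^2)-\frac{\sigma_i^2\|h\|^2}{\beta+\|h\|^2}\right).$$

**Remark 3.** The bound (21) holds for every $L$. A filter started within $\delta$ of $h$ therefore moves beyond $2\delta$ in $n$ steps with probability at most $Cne^{-\delta/(2\sqrt\mu)}$. So the growth in Theorem 2 may appear only after a very long plateau, and it does not conflict with the simulations in [3].

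### 4.5. Divergence

Finally, assume (T), with any $L\ge1$. Replacing $\theta^*$ by $-\theta^*$ if necessary, we may take $\gamma(\theta^*)>0$. We use a martingale trapping argument of the kind standard in stochastic approximation. By (5) and (8), for large $r$,

$$Pr^3-r^3=3\mu\gamma(\theta)+O(r^{-1}),\qquad PJ-J=-\mu\|\nabla J\|^2+O(r^{-4}). \tag{23}$$

The conditional variances of the increments of $r^3$ and $J$ are $O(1)$ and $O(r^{-4})$, by (3) and (5).

Choose a closed cap $U$ about $\theta^*$ on which $\gamma\ge\gamma_0>0$ and $\theta^*$ is the only minimizer and only critical point of $F$. Let $U'$ be the cap of half the radius. Choose $\eta>0$ with $F\ge F(\theta^*)+4\eta$ on $U\setminus U'$. For $L=1$, take $U=U'=\{\theta^*\}$.

Start with $r_0$ large, $\theta_0\in U'$ and $F(\theta_0)<F(\theta^*)+\eta$. Put $c_n=r_0^3/2+\mu\gamma_0n$, and stop at the first time $\tau^*$ when $\theta_n\notin U'$ or $r_n^3<c_n$. Then $\sum_{n<\tau^*}r_n^{-4}\le C/r_0$. Each of the following holds with probability at least $1-C/r_0$.

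1. $r_n^3>c_n$ for all $n\le\tau^*$. Before $\tau^*$, the drift of $r^3$ is at least $2\mu\gamma_0$. By the Hájek–Rényi–Chow inequality, its martingale part reaches $c_n$ in absolute value with probability at most $C\sum c_n^{-2}$.
2. $J(w_n)\le J(w_0)+\eta$ for all $n\le\tau^*$. The positive drifts and the conditional variances both sum to $O(1/r_0)$, so Doob's inequality applies.
3. No step up to $\tau^*$ takes $\theta$ from $U'$ to outside $U$. By (2), the angular step is $O(\|z\|^2/r^2)$, so each such jump has conditional probability $O(r^{-4})$.

Suppose all three hold and $\tau^*<\infty$. Then $\theta_{\tau^*}\in U\setminus U'$ and $r_{\tau^*}\ge r_0/2$. By (8),

$$F(\theta^*)+4\eta-C/r_0\le J(w_{\tau^*})\le F(\theta^*)+2\eta+C/r_0 ,$$

which is impossible for large $r_0$. Thus $\Pr(\tau^*=\infty)\ge1/2$.

On $\{\tau^*=\infty\}$, the martingale part of $J(w_n)$ converges and the errors in (23) are summable. Since $J\ge0$, it follows that $J(w_n)$ converges and $\sum\|\nabla J(w_n)\|^2<\infty$. By (8), $F(\theta_n)$ converges and $\sum r_n^{-2}\|\nabla F(\theta_n)\|^2<\infty$, where $\nabla F$ is the spherical gradient.

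By (3) and the strong law, $\sum r_n^{-2}=\infty$. So a subsequence of $\theta_n$ tends to $\theta^*$. Hence $F(\theta_n)\to F(\theta^*)$, and therefore $\theta_n\to\theta^*$. The martingale strong law and (23) then give $r_n^3/n\to3\mu\gamma(\theta^*)$.

The admissible starting points contain a ball. From any compact set, that ball is reached in one step with probability bounded below. So $\Pr_w(r_n\to\infty)$ is bounded below on compact sets, and by Lévy's zero–one law no compact set is visited infinitely often. Fatou's lemma and $Er_n^6\le Cn^2$ give the order of the MSD.

**Theorem 4.** *Assume A1, A2 and (T), with $\gamma(\theta^*)>0$. For every $\mu>0$ and every initial vector, $\|w_n\|\to\infty$ almost surely, and $E\|w_n-h\|^2\asymp n^{2/3}$. With positive probability,*

$$n^{-1/3}w_n\to\big(3\mu\gamma(\theta^*)\big)^{1/3}\theta^* .$$

## 5. Consequences for standard simulation settings

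### 5.1. Gaussian noises

The white Gaussian model satisfies (D). Theorems 1 and 2, together with Theorem 4 for $L=1$, therefore give Table 1. The experiment of [3, Section 5.2] has $L=4$ and $R=I$. It has no steady state, and its time-averaged MSD grows like $n^{2/3}/\log n$.

For colored Gaussian input in white Gaussian noise, (9) gives $F=\Phi(\theta^TR\theta+\sigma_i^2)$. Suppose the smallest eigenvalue of $R$ is simple and positive, and its eigenvector is not orthogonal to $h$. This holds for almost every positive definite $R$ when $h\ne0$. Then (T) holds at that eigenvector, so MTC and GD-TLS both diverge almost surely, for every length and step size.

### 5.2. Impulsive noises

Let $x\sim N(0,\rho I)$ and $h\ne0$. Apply the Gaussian mixture model of [3] independently to the output and to each tap. The variances $W_j$ are then i.i.d. and take two distinct positive values, each with positive probability.

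For GD-TLS, (9) shows that $F$ is constant and $\gamma=-\rho h^T\theta$. So (D) holds, and Table 1 applies unchanged.

For finite $\sigma$, choose a tap with $h_j\ne0$, say $j=1$. Near the first coordinate vector $e_1$, (9) gives

$$F(\theta)=F(e_1)-\operatorname{Cov}\big(\Phi'(\rho+W_1),W_1\big)\sum_{j\ge2}\theta_j^2+O(\|\theta-e_1\|^4).$$

The covariance is negative, because $\Phi'$ is strictly decreasing. So $e_1$ is a nondegenerate minimum, and $\gamma(e_1)\ne0$ by (9). Thus (T) holds.

Hence, for any impulse rate in $(0,1)$, MTC with a finite kernel width diverges almost surely at every length and step size. With $L\ge7$ and the same data, the MSD of GD-TLS converges to a finite limit. On an infinite horizon this reverses the ranking seen over the finite runs in [3].

## 6. Conclusion

We have determined when the exact MTC and GD-TLS recursions have a steady state for i.i.d. white Gaussian data and a nonzero system. Five taps are necessary and sufficient for a stationary distribution, and seven for a finite steady-state MSD. With seven or more taps, the usual small-step formula is rigorous. A generic input covariance destroys the steady state at every length, and for finite kernel widths so do tap-wise Gaussian-mixture impulses. Tapped-delay-line regressors, and colored inputs whose smallest eigenvalue is repeated, remain open.

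## Appendix A. Derivation of Eq. (7)

Fix $w'$ and write $r=r(w')$. Put $T=\lfloor(r/\mu)^{1/4}\rfloor$ and $Y=(1+\|z\|)^3$.

If $r/\mu$ is below a fixed constant, then $r$ is bounded above and $\mu$ is bounded below. In that case (7) follows from (6) with threshold zero. So assume that $r/\mu$ is large.

Let $\|z\|\le T$. By (2), $\|\Delta(w,z)\|\le\mu T^2/\sqrt\beta\le r/2$ for every $w$. On the ball $\|w-w'\|\le r/2$ we have $r(w)\asymp r$, and the Jacobian $\partial\Delta$ has norm at most $C\mu Y/r^2\le1/2$. By the contraction principle, $w+\Delta(w,z)=w'$ has exactly one solution $w$.

By change of variables, these data contribute

$$E\left[\frac{p(w)}{\det(I+\partial\Delta(w,z))};\ \|z\|\le T\right]$$

to $P^*p(w')$. This holds for almost every $w'$, since $T$ takes only countably many values. From (2),

$$w-w'=-\Delta(w',z)+O(\mu^2Y^2r^{-3}),$$

$$p(w)=p(w')-\nabla p(w')^T\Delta(w',z)+O(\mu^2Y^2r^{m-4}),$$

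$$\det(I+\partial\Delta(w,z))^{-1}=1-\operatorname{div}\Delta(w',z)+O(\mu^2Y^2r^{-4}).$$

The product of the last two expressions is $p-\operatorname{div}(p\Delta)+O(\mu^2Y^2r^{m-4})$, evaluated at $w'$. By A2, removing the restriction $\|z\|\le T$ from the expectation of the main terms costs $O(r^me^{-cT^2})$.

By (6), the data with $\|z\|>T$ contribute at most

$$Ce^{-cT^2}\int r(w)^{m+L+1}\kappa(w'-w)\,dw\le Ce^{-cT^2}r^{m+L+1}$$

in absolute value. Since $e^{-cT^2}\le C(\mu/r)^{L+5}$, both remainders are $O(\mu^2r^{m-4})$. This proves (7).
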